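\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\B}{\mathbb{B}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\mean}{\mathrm{m}}

\title{Off-policy reinforcement learning with Banach-valued reward:\\ how the reward space sets the price of the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Bellman operator contracts with the same modulus in every separable Banach space, so the contraction argument always multiplies a one-step error by the effective horizon $H=1/(1-\gamma)$. This paper determines how far that factor can be lowered. Suppose the rewards lie in a set of dimension $d\ge3$ inside a Banach space of larger dimension, and each state-action pair is sampled $n\ge H$ times. We prove that the minimax Wasserstein error for the return distribution has order $\rho(H)n^{-1/d}+H^{3/2}n^{-1/2}$. In finite-dimensional spaces, $\rho(H)=H^{1/d}$. In infinite-dimensional spaces whose best Rademacher type is $p$, $\rho(H)$ equals $H^{1/p}$, $(H\log H)^{1/p}$ or $H^{1/(2p)+1/d}$, according as $d>2p$, $d=2p$ or $d<2p$. The factor $H$ is therefore necessary exactly in the spaces without nontrivial type. The fixed point of the empirical Bellman operator attains all of these rates, simultaneously for all policies.
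\end{abstract}

\section{Introduction}

Distributional reinforcement learning estimates the whole law of the discounted return \cite{bdm}. This is especially useful when each outcome is a vector, a curve or an image, and a policy is judged by a nonlinear feature of the accumulated outcome. The Wasserstein contraction property of the distributional Bellman operator was extended to Euclidean rewards by Zhang et al.\ \cite{md3qn} and to rewards in a separable Banach space $\B$ by Lee and Kosorok \cite{lk}. Lee and Kosorok also approximate Banach-valued returns by Lipschitz images of Euclidean vectors, with examples in Euclidean spaces, Hilbert spaces and spaces with the supremum norm. They then evaluate policies by dynamic programming in an estimated model.

Their results suggest a quantitative question. Suppose the reward is exactly a Lipschitz image of a vector in $[0,1]^d$, with $d\ge3$. Its law can be learned from $n$ observations with Wasserstein error of order $n^{-1/d}$, whatever the space $\B$ \cite{dudley}. Contraction bounds the resulting error in the return distribution by $Hn^{-1/d}$, again whatever the space. Can the factor $H$ be improved? And does the ambient space really cease to matter once the reward has a $d$-dimensional description?

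For scalar rewards the dependence on the horizon is well understood. Zhang et al.\ \cite{zhang} proved that about $H^4/\epsilon^2$ samples per state-action pair give Wasserstein error $\epsilon$. Rowland et al.\ \cite{rowland} and Peng et al.\ \cite{peng} lowered this to $H^3/\epsilon^2$ up to logarithms, which matches the lower bound for the mean \cite{azar}. Quantile methods are treated in \cite{cheng}. For vector rewards there are guarantees for likelihood methods over a model class \cite{wu}, for kernel methods \cite{wiltzer,kedrl}, and for sliced divergences \cite{debes}. To our knowledge, none of this work gives matching Wasserstein bounds for unknown multivariate reward laws, or shows that such bounds depend on the geometry of the reward space.

We answer both questions. The number of samples per state-action pair needed for error $\epsilon$ has order $H^3/\epsilon^2$ plus the term in the table below. The last row is what contraction gives in every space.

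\begin{center}
\begin{tabular}{lccc}
\toprule
Reward space & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
$\mathbb{R}^D$, fixed $D>d$ & $H/\epsilon^3$ & $H/\epsilon^4$ & $H/\epsilon^d$\\
Infinite-dimensional Hilbert space & $H^{7/4}/\epsilon^3$ & $(H\log H)^2/\epsilon^4$ & $H^{d/2}/\epsilon^d$\\
$C[0,1]$ or $L_1[0,1]$ & $H^3/\epsilon^3$ & $H^4/\epsilon^4$ & $H^d/\epsilon^d$\\
\bottomrule
\end{tabular}
\end{center}

Several of our tools are classical. Coupling two sums term by term is the method of Bickel and Freedman \cite{bf}. Transport along nested partitions, and the threshold $d=2p$ for the empirical $p$-Wasserstein distance, appear in \cite{dudley,fg,wb}. Dyadic splitting of an empirical measure is as in \cite{kmt}, and the accumulation of a logarithm over scales is as in \cite{akt}. Analytic logarithms of characteristic functions are used in Gaussian approximation \cite{zaitsev}. Two further ingredients are needed when $d\le2p$. The first is a coupling that changes many summands rarely, instead of a few summands often. The second is a lower bound construction that prevents a transport plan from exploiting the discount by moving rewards in time.

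Section~\ref{s:setting} describes the model, and Section~\ref{s:method} states the theorems. Section~\ref{s:theory} proves the upper bounds. Section~\ref{s:lower} proves the lower bounds through four explicit scenarios.

\section{Setting}\label{s:setting}

Let $(\B,\|\cdot\|)$ be a real separable Banach space. The state space $\mathbb{S}$ and the action space $\mathbb{A}$ are finite, with $|\mathbb{S}|\ge2$, and $H=1/(1-\gamma)\ge2$. At a pair $x=(s,a)$, the next state and the reward have an unknown joint law $\kappa_x$ on $\mathbb{S}\times\B$. We observe $n$ independent draws from each $\kappa_x$. For a stationary policy $\pi$, the \emph{value distribution} $\eta^\pi(x)$ is the law of
\[
Z^\pi(x)=\sum_{t\ge0}\gamma^tR_t
\]
when the process starts at $x$ and then follows $\pi$.

We write $W_p$ for the $p$-Wasserstein distance on $\B$. The value distribution is the fixed point of the distributional Bellman operator $\mathcal{T}^\pi$, which is a $\gamma$-contraction for $\overline W(\eta,\eta')=\max_xW_1(\eta(x),\eta'(x))$ \cite[Theorem 4.3]{lk}.

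Throughout, $d\ge3$ is an integer, and the rewards are $d$-dimensional in the following sense.

\begin{assumption}\label{a:dim}
All rewards lie in a compact subset $K$ of the unit ball of $\B$. For every $\delta\in(0,1]$, $K$ can be covered by at most $(2/\delta)^d$ sets of diameter at most $\delta$.
\end{assumption}

This holds for $K=J([0,1]^d)$ whenever $J$ maps into the unit ball and is $1$-Lipschitz for the maximum norm on the cube.

The space $\B$ has \emph{type} $p\in[1,2]$ if there is $T_p<\infty$ with
\[
E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\le T_p^p\sum_i\|x_i\|^p
\]
for all finite families $x_i\in\B$, where the $\varepsilon_i$ are independent fair signs. Every space has type $1$. Let $p_\B$ be the supremum of the types of $\B$. By symmetrization, independent bounded random vectors in a space of type $p$ satisfy
\begin{equation}\label{e:type}
E\Big\|\sum_i(X_i-EX_i)\Big\|\le2T_p\Big(\sum_iE\|X_i\|^p\Big)^{1/p}.
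\end{equation}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\B$, $p$, $d$, $|\mathbb{S}|$ and $|\mathbb{A}|$. In particular, they do not depend on $n$, $H$ or $K$.

\section{Method}\label{s:method}

\subsection{Estimator based on the empirical Bellman operator}

Let $\hat\kappa_x$ be the empirical law of the observations at $x$, and let $\hat\eta^\pi$ be the value distribution of $\pi$ in the model $\hat\kappa$. This is the certainty-equivalence estimator \cite{zhang}. It is also what Algorithm 1 of \cite{lk} approximates when run in the empirical model. We compare two risks:
\begin{align*}
\risk(n,H)&=\sup_{K,\pi,x}\ \inf_{\tilde\eta}\ \sup_\kappa\ E\,W_1\big(\tilde\eta,\eta^\pi(x)\big),\\
\risk^+(n,H)&=\sup_K\ \sup_\kappa\ E\sup_\pi\overline W(\hat\eta^\pi,\eta^\pi).
\end{align*}
Here $K$ ranges over the sets in Assumption~\ref{a:dim}, $\kappa$ over models with rewards in $K$, and $\tilde\eta$ over all estimators. The first risk is the minimax error for one policy when $K$ is known. The second is the error, over all policies at once, of an estimator that does not use $K$. Clearly $\risk\le\risk^+$.

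Upper bounds on $\risk^+$ also apply to policy search. If a utility $\phi$ is $1$-Lipschitz for $W_1$, then maximizing $\phi(\hat\eta^\pi(x))$ over a policy class loses at most $2\risk^+$ in expected utility.

\subsection{Minimax error of the value distribution}

We begin with finite-dimensional reward spaces.

\begin{theorem}\label{t:finite}
If $d<\dim\B<\infty$, then for all $n\ge H\ge2$,
\[
\risk(n,H)\asymp\risk^+(n,H)\asymp H^{1/d}n^{-1/d}+H^{3/2}n^{-1/2}.
\]
\end{theorem}

For infinite-dimensional spaces, define for $k\ge1$
\[
\rho_p(k)=\begin{cases}
k^{1/p},&d>2p,\\
(k\log 2k)^{1/p},&d=2p,\\
k^{1/(2p)+1/d},&d<2p.
\end{cases}
\]

\begin{theorem}\label{t:infinite}
Let $\dim\B=\infty$, and let $\B$ have type $p$. For all $n\ge H\ge2$,
\[
\rho_{p_\B}(H)\,n^{-1/d}+H^{3/2}n^{-1/2}\lesssim\risk(n,H)\le\risk^+(n,H)\lesssim\rho_p(H)\,n^{-1/d}+H^{3/2}n^{-1/2}.
\]
In particular, the bounds match up to constants whenever $\B$ has type $p_\B$.
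\end{theorem}

If $n\ge H^7$, then $H^{3/2}n^{-1/2}\le(H/n)^{1/d}$. Letting $p$ approach $p_\B$ therefore identifies the exponent of the horizon even when the type $p_\B$ is not attained.

\begin{corollary}
Let $\dim\B>d$. As $H\to\infty$, uniformly in $n\ge H^7$,
\[
\risk(n,H)=H^{\alpha+o(1)}n^{-1/d},\qquad
\alpha=\begin{cases}
1/d,&\dim\B<\infty,\\[2pt]
\max\Big\{\dfrac1{p_\B},\ \dfrac1{2p_\B}+\dfrac1d\Big\},&\dim\B=\infty.
\end{cases}
\]
The exponent $\alpha=1$ given by contraction is optimal if and only if $p_\B=1$.
\end{corollary}

The three kinds of space in the examples of \cite{lk} fall into three different cases.

\begin{example}
In $\mathbb{R}^D$ with fixed $D>d$, error $\epsilon$ requires order $H\epsilon^{-d}+H^3\epsilon^{-2}$ samples. The power of $H$ does not grow with $d$.
\end{example}

\begin{example}
An infinite-dimensional Hilbert space has type $2$, so $\alpha=7/12$ for $d=3$ and $\alpha=1/2$ for $d\ge4$. No infinite-dimensional space has a smaller exponent. More generally, the bounds match for $L_r[0,1]$, $1\le r<\infty$, with $p=\min(r,2)$.
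\end{example}

\begin{example}
For $C[0,1]$ we have $p_\B=1$. Every estimator needs order $(H/\epsilon)^d$ samples in the worst case. By Remark~\ref{r:lip}, this remains true when the reward is a known Lipschitz function of a vector in $[0,1]^d$.
\end{example}

\section{Theory}\label{s:theory}

\subsection{From Returns to Weighted Sums}

For laws $\mu,\nu$ on $K$, define
\[
D_k(\mu,\nu)=\sup_{w\in[0,1]^k}W_1\Big(\mathrm{Law}\sum_{t=1}^kw_tX_t,\ \mathrm{Law}\sum_{t=1}^kw_tY_t\Big),
\]
where the $X_t$ are i.i.d.\ from $\mu$ and the $Y_t$ are i.i.d.\ from $\nu$. This quantity satisfies the triangle inequality. It is nondecreasing and subadditive in $k$, so $D_N\le\lceil N/k\rceil D_k$ for all $N\ge0$.

\begin{lemma}\label{l:reduce}
Let $\rho(k)$ be $k^{1/d}$ or $\rho_p(k)$. Suppose that for every law $\mu$ on $K$, the empirical law $\hat\mu$ of $n$ draws from $\mu$ satisfies
\begin{equation}\label{e:goal}
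E\,D_k(\mu,\hat\mu)\lesssim\rho(k)n^{-1/d}+k^{3/2}n^{-1/2}\qquad\text{for all }1\le k\le n.
\end{equation}
Then $\risk^+(n,H)\lesssim\rho(H)n^{-1/d}+H^{3/2}n^{-1/2}$.
\end{lemma}

\begin{proof}
Since $D_k\le2k$, \eqref{e:goal} also holds for $k>n$. Put $L=\lceil H\rceil$, so that $\gamma^L\le1/2$. Call $e=(x,s')$ an edge if its transition probability $P_e$ is positive. Let $\mu_e$ be the conditional law of the reward on $e$, $n_e$ the number of observations of $e$, and $\hat\mu_e$ the empirical law of their rewards. Set $\hat\mu_e=\mu_e$ if $n_e=0$. Let $\check\eta^\pi$ and $\check{\mathcal T}^\pi$ belong to the model with the true transitions and the reward laws $\hat\mu_e$.

We first compare $\eta^\pi$ with $\check\eta^\pi$, using the same state-action path in both models. Given the path, the rewards are independent. Cut time into blocks of length $L$, and let $N_{b,e}$ count the uses of $e$ in block $b\ge0$. Put $y_e=LP_e$ and $k_e=\lceil y_e\rceil\le L$. Under every policy $EN_{b,e}\le y_e$, and hence $E\lceil N_{b,e}/k_e\rceil\le\min(y_e,2)$. Splitting the return by blocks and edges gives
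\[
\sup_\pi\overline W(\eta^\pi,\check\eta^\pi)\le\sum_{b\ge0}2^{-b}\sum_e\min(y_e,2)\,D_{k_e}(\mu_e,\hat\mu_e).
\]
Apply \eqref{e:goal} conditionally on $n_e$, and then use Jensen's inequality with the binomial bound
\begin{equation}\label{e:binom}
E\big[1\{n_e>0\}/n_e\big]\le2/(nP_e).
\end{equation}
We have $nP_e=ny_e/L$, and $\min(y,2)y^{-c}\le4\lceil y\rceil^{-c}$ for $0<c\le1$. The expected contribution of $e$ is therefore
\[
\lesssim\rho(k_e)k_e^{-1/d}(L/n)^{1/d}+k_e(L/n)^{1/2}\le\rho(L)n^{-1/d}+L^{3/2}n^{-1/2},
\]
because $\rho(k)k^{-1/d}$ is nondecreasing.

Next we compare $\check\eta^\pi$ with $\hat\eta^\pi$. Let $\zeta^2=\sum_x\chi^2\big(\hat P(\cdot|x)\,\|\,P(\cdot|x)\big)$, so that $E\zeta^2\le|\mathbb{S}|^2|\mathbb{A}|/n$. By the chain rule for relative entropy and Pinsker's inequality, the laws of the first $L$ steps of the path in the two models are within $\sqrt L\,\zeta$ in total variation. The laws $(\hat{\mathcal T}^\pi)^L\check\eta^\pi(x)$ and $(\check{\mathcal T}^\pi)^L\check\eta^\pi(x)$ are their images under one Markov kernel, and both live in the ball of radius $H$. Contraction now gives
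\[
\overline W(\hat\eta^\pi,\check\eta^\pi)\le\tfrac12\overline W(\hat\eta^\pi,\check\eta^\pi)+2H\sqrt L\,\zeta .
\]
Thus $E\sup_\pi\overline W(\hat\eta^\pi,\check\eta^\pi)\lesssim H^{3/2}n^{-1/2}$.
\end{proof}

\subsection{Upper Bound in Finite Dimensions}

\begin{theorem}\label{t:sumfinite}
If $\dim\B<\infty$, then \eqref{e:goal} holds with $\rho(k)=k^{1/d}$.
\end{theorem}

\begin{proof}
Passing to a smaller equivalent norm, we may assume that $\B$ is Euclidean $\mathbb{R}^D$. Let $P_w$ and $\hat P_w$ be the laws of the two sums in $D_k(\mu,\hat\mu)$. Fix an even Schwartz function $\psi$ whose Fourier transform $\mathcal F\psi$ equals $1$ on $\{|\xi|\le1/2\}$ and vanishes outside $\{|\xi|\le1\}$. Write $\psi_\delta=\delta^{-D}\psi(\cdot/\delta)$ and
\[
V(\delta)=\sup_w\big\|(\hat P_w-P_w)*\psi_\delta\big\|_{L_1},\qquad\delta_0=(k/n)^{1/d}.
\]
We claim that for $\delta\ge\delta_0/2$,
\begin{equation}\label{e:V}
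\delta\,EV(\delta)\lesssim\delta^{1-d/2}(k/n)^{1/2}+\min(\delta,1)\,k\,n^{-1/2}.
\end{equation}

The claim implies the theorem. Let $f$ be $1$-Lipschitz. Both sums lie in the ball of radius $k$, so we may assume $|f|\le k$. Put $\delta_i=2^i\delta_0$, and let $i_*$ be the first index with $\delta_{i_*}\ge k$. Define $f_i=f*\psi_{\delta_i}-f*\psi_{\delta_{i+1}}$ for $i<i_*$, and $f_{i_*}=f*\psi_{\delta_{i_*}}$. Then $\|f-\sum_if_i\|_\infty\lesssim\delta_0$, $\|f_i\|_\infty\lesssim\delta_i$ and $f_i=f_i*\psi_{\delta_i/2}$. By Kantorovich--Rubinstein duality and \eqref{e:V},
\[
E\,D_k(\mu,\hat\mu)\lesssim\delta_0+\sum_{i\le i_*}\delta_i\,EV(\delta_i/2)\lesssim(k/n)^{1/d}+k\log(2k)\,n^{-1/2}.
\]

To prove \eqref{e:V}, put $r=\min(1/20,2/\delta)$ and partition $K$ into $N$ Borel cells of diameter at most $r\delta$. We take $N\lesssim\delta^{-d}$ if $\delta<40$, and $N=1$ otherwise. In both cases $kN/n\lesssim1$. Let $n_c$ be the sample count of the cell $c$, let $\hat p_c=n_c/n$, and let $\mu_c,\hat\mu_c$ be the conditional laws on $c$. Only cells with $n_c>0$ are used below.

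The law $\mu'=\sum_c\hat p_c\mu_c$ satisfies $E\chi^2(\mu'\|\mu)\le(N-1)/n$. By Pinsker's inequality, replacing $\mu$ by $\mu'$ changes $EV(\delta)$ by $\lesssim(k(N-1)/n)^{1/2}$.

It remains to compare $\mu'$ with $\hat\mu$. Choose a point $x_c$ in each cell. For $z\in\mathbb{C}^D$ with $|z|\le4$, put
\[
\varphi_c(z)=\int\exp\big(i\,z\cdot(x-x_c)/\delta\big)\,d\mu_c(x),
\]
and define $\hat\varphi_c$ from $\hat\mu_c$ in the same way. The integrand is within $5r\le1/4$ of $1$. Hence $u_c=\hat\varphi_c/\varphi_c-1$ satisfies $|u_c|\le2/3$, and $\Lambda_c=\log(1+u_c)=u_c+O(|u_c|^2)$ is holomorphic. Given the counts, the variables $u_c(z)$ are independent and centered, with $E|u_c(z)|^2\lesssim r^2/n_c$. Define
\[
A=\sup_{|z|\le3}\Big|\sum_c\hat p_c\Lambda_c(z)\Big|,\qquad B^2=\sup_{|z|\le3}\sum_c\hat p_c|\Lambda_c(z)|^2 .
\]
By the mean value inequality, each supremum is at most a constant times the corresponding integral over $\{|z|\le4\}$. Taking expectations pointwise yields
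\begin{equation}\label{e:AB}
EA\lesssim rn^{-1/2}+r^2N/n,\qquad EB^2\lesssim r^2N/n.
\end{equation}

Now fix the data and $w$. Draw cells $c_1,\dots,c_k$ independently from $\hat p$, and use them for both sums. Let $P'$ and $P''$ be the conditional laws of the sums under $\mu'$ and $\hat\mu$. Put $\Lambda(z)=\sum_t\Lambda_{c_t}(w_tz)$ and $M=\sup_{|z|\le2}|\Lambda(z)|$. For $|\delta\xi|\le4$, the ratio of the characteristic functions of $P''$ and $P'$ is $\exp\Lambda(\delta\xi)$. Therefore
\[
(P''-P')*\psi_\delta=P'*g_\delta,\qquad\text{where }\mathcal Fg=(\exp\Lambda-1)\,\mathcal F\psi.
\]
If $M\le1$, Cauchy's estimates show that all derivatives of $\mathcal Fg$ of order at most $2D$ are $O(M)$. Then $|g(x)|\lesssim M(1+|x|^2)^{-D}$, and so $\|(P''-P')*\psi_\delta\|_{L_1}\lesssim M$. The same bound is trivial if $M>1$.

For $|z|\le3$, independence of the $c_t$ gives $E|\Lambda(z)|\le kA+\sqrt kB$, where the expectation is over the cells. The mean value inequality then gives $EM\lesssim kA+\sqrt kB$, uniformly in $w$. Using \eqref{e:AB} and $kN/n\lesssim1$, we conclude that
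\[
EV(\delta)\lesssim\big(k(N-1)/n\big)^{1/2}+r\big(kn^{-1/2}+(kN/n)^{1/2}\big).
\]
This proves \eqref{e:V} in both ranges of $\delta$.
\end{proof}

\subsection{Two Couplings in Spaces of Type $p$}

In this subsection and the next, $\B$ has type $p$. We write $\mean(\nu)$ for the mean of a law $\nu$.

\begin{lemma}\label{l:couple}
Let $\nu^+,\nu^-$ be laws on $K$, and put $\lambda_a=\frac{1+a}2\nu^++\frac{1-a}2\nu^-$ for $0\le a\le1$. Then:
\begin{enumerate}[label=(\roman*)]
\item $D_k(\nu^+,\nu^-)\le k\|\mean(\nu^+)-\mean(\nu^-)\|+2T_p\,k^{1/p}\,W_p(\nu^+,\nu^-)$.
\item $D_k(\lambda_0,\lambda_a)\le k\|\mean(\lambda_a)-\mean(\lambda_0)\|+2T_p\,a\,k^{1/2+1/(2p)}\,W_p(\nu^+,\nu^-)$.
\end{enumerate}
\end{lemma}

Coupling $\lambda_0$ and $\lambda_a$ term by term would give the factor $(ak)^{1/p}$. The point of (ii) is that it is linear in $a$.

\begin{proof}
For (i), take independent copies of an optimal coupling and apply \eqref{e:type} to the weighted differences.

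For (ii), let $N\sim\mathrm{Bin}(k,1/2)$ and $N'\sim\mathrm{Bin}(k,(1+a)/2)$. Their total variation distance is at most $a\sqrt k$, by Pinsker's inequality. Their likelihood ratio is increasing, so the excess mass of $N'$ lies to the right of the excess mass of $N$. A maximal coupling thus has
\[
\Delta=N'-N\ge0,\qquad E\Delta=ka/2,\qquad P(\Delta>0)\le a\sqrt k.
\]
By H\"older's inequality,
\[
E\Delta^{1/p}\le(E\Delta)^{1/p}P(\Delta>0)^{1-1/p}\le a\,k^{1/2+1/(2p)}.
\]
Put the $k$ indices in a uniformly random order. At each of the first $N$ indices, give both sums the same draw from $\nu^+$. At each of the last $k-N'$, give both the same draw from $\nu^-$. At the remaining $\Delta$ indices, use independent copies of an optimal coupling of $\nu^-$ and $\nu^+$. The two sequences have laws $\lambda_0^{\otimes k}$ and $\lambda_a^{\otimes k}$. Given $N$, $N'$ and the order, \eqref{e:type} bounds the expected distance between the weighted sums by
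\[
\Delta\|\mean(\nu^+)-\mean(\nu^-)\|+2T_p\Delta^{1/p}W_p(\nu^+,\nu^-).
\]
Taking expectations proves (ii).
\end{proof}

\subsection{Upper Bound in Banach Space}

Let $\mathcal I_j$ be the family of the $2^j$ dyadic intervals of length $2^{-j}$ in $[0,1)$. The next lemma splits $\mu$ into pieces of equal mass whose diameters are small on average.

\begin{lemma}\label{l:param}
For every law $\mu$ on $K$ and every integer $q\ge0$, there is a Borel map $Q:[0,1)\to K$ that carries Lebesgue measure to $\mu$ and for which $\delta_I=\mathrm{diam}\,Q(I)$ satisfies
\[
\sum_{I\in\mathcal I_j}\delta_I^p\lesssim2^{j(1-p/d)},\qquad0\le j\le q.
\]
\end{lemma}

\begin{proof}
For $0\le l\le q$, take a Borel partition of $K$ into at most $(2\cdot4^l)^d$ cells of diameter at most $4^{-l}$. We make these partitions nested, starting from the finest. Assign each new cell of level $l+1$ to an original cell of level $l$ that it meets, and merge the cells with the same assignment. By induction, the new cells of level $l$ have diameter at most $4^{-l}+2\cdot2\cdot4^{-l-1}=2\cdot4^{-l}$.

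Order the finest cells so that the descendants of every cell are consecutive. Cut $[0,1)$ into intervals whose lengths are the masses of these cells, and let $Q$ map each interval into its cell with the correct conditional law. Every cell of level $l$ now corresponds to an interval. Hence at most $(2\cdot4^l)^d$ members of $\mathcal I_j$ have $\delta_I>2\cdot4^{-l}$. Also $\delta_I\le2$ always. With $l_j=\lfloor j/(2d)\rfloor$, and since $p<d$,
\[
\sum_{I\in\mathcal I_j}\delta_I^p\lesssim2^j4^{-pl_j}+\sum_{l=1}^{l_j}4^{l(d-p)}\lesssim2^{j(1-p/d)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:sumtype}
If $\B$ has type $p$, then \eqref{e:goal} holds with $\rho=\rho_p$.
\end{theorem}

\begin{proof}
Put $q=\lfloor\log_2n\rfloor$, $j_*=\lfloor\log_2(n/k)\rfloor$ and $\theta_j=(2^j/n)^{1/2}$. Take $Q$ from Lemma~\ref{l:param}, and write the sample as $Q(U_1),\dots,Q(U_n)$ with independent uniform $U_i$. For a dyadic interval $I$ with halves $I^\pm$, let $n_I$ count the $U_i$ in $I$, and let $\mu_I$ be the image under $Q$ of the uniform law on $I$. Put $\Theta_I=(n_{I^+}-n_{I^-})/n_I$, with $0/0=0$. Given the counts of level $j$, the variables $n_I\Theta_I$, $I\in\mathcal I_j$, are independent sums of $n_I$ fair signs.

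For $b\in[-1,1]^{\mathcal I_j}$, define
\[
\mu_j[b]=\sum_{I\in\mathcal I_j}\frac{n_I}n\Big(\frac{1+b_I}2\mu_{I^+}+\frac{1-b_I}2\mu_{I^-}\Big),\qquad\mu_j=\mu_j[0].
\]
Then $\mu_0=\mu$ and $\mu_j[\Theta]=\mu_{j+1}$. Moving mass between the two halves of each interval gives
\begin{equation}\label{e:Wb}
W_p(\mu_j[b],\mu_j[b'])^p\le\sum_{I\in\mathcal I_j}\frac{n_I}n\,\frac{|b_I-b'_I|}2\,\delta_I^p .
\end{equation}
We bound $D_k$ along the chain $\mu_0,\mu_1,\dots,\mu_{j_*},\hat\mu$.

\emph{The means.} Suppose $b_I-b'_I=\Theta_I1\{|\Theta_I|\in F\}$ for a fixed set $F$. Then
\[
\mean(\mu_j[b])-\mean(\mu_j[b'])=\sum_{I\in\mathcal I_j}\frac{n_I(b_I-b'_I)}{2n}\big(\mean(\mu_{I^+})-\mean(\mu_{I^-})\big).
\]
The terms are conditionally independent and symmetric, and $E(n_I\Theta_I)^2=n2^{-j}$. By \eqref{e:type} and Lemma~\ref{l:param}, the expected norm of this sum is
\[
\lesssim M_j:=\theta_j\,2^{-j/d}\,2^{-j(1-1/p)}.
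\]
Likewise, $\mean(\hat\mu)-\mean(\mu_q)$ is an average of $n$ independent centered vectors with $p$th moments $\lesssim2^{-qp/d}$. Its expected norm is thus $\lesssim n^{1/p-1-1/d}\asymp M_q$. Now $M_j\le\theta_j$ when $2^j\le k$, and $M_j\le k^{1/p-1}\theta_j2^{-j/d}$ otherwise. Since $d>2$,
\begin{equation}\label{e:means}
k\sum_{j\le q}M_j\lesssim k^{3/2}n^{-1/2}+k^{1/p}n^{-1/d}.
\end{equation}
This bounds the sum of all mean terms in the applications of Lemma~\ref{l:couple} below. We now estimate the other terms.

\emph{The levels $j<j_*$.} Put $u_j=\theta_j\sqrt k\le1$, $a=u_j^{4/5}k^{-1/2}$ and $\Theta'_I=\Theta_I1\{|\Theta_I|\le a\}$. Apply Lemma~\ref{l:couple}(ii) with $\nu^\pm=\mu_j[\pm\Theta'/a]$, so that $\lambda_0=\mu_j$ and $\lambda_a=\mu_j[\Theta']$. By \eqref{e:Wb}, $EW_p(\nu^+,\nu^-)\lesssim2^{-j/d}$. The expected cost of this step is therefore
\begin{equation}\label{e:coarse}
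\lesssim k^{1/(2p)}u_j^{4/5}2^{-j/d}.
\end{equation}
To pass from $\mu_j[\Theta']$ to $\mu_{j+1}$, use Lemma~\ref{l:couple}(i). We have $|\Theta_I-\Theta'_I|\le a^{-3}\Theta_I^4$, and $E[\Theta_I^4\mid n_I]\le3/n_I^2$ for $n_I>0$. The binomial bound \eqref{e:binom} gives $E[(n_I/n)\Theta_I^4]\le6\theta_j^42^{-j}$. By \eqref{e:Wb},
\[
EW_p(\mu_j[\Theta'],\mu_{j+1})^p\lesssim a^{-3}\theta_j^42^{-jp/d}=k^{-1/2}u_j^{8/5}2^{-jp/d}.
\]
As $p\le2$ and $u_j\le1$, the cost of this step also satisfies \eqref{e:coarse}. Since $2/5>1/d$, the bounds \eqref{e:coarse} increase geometrically in $j$. Their sum is $\lesssim k^{1/(2p)}(k/n)^{1/d}\lesssim\rho_p(k)n^{-1/d}$.

\emph{From $\mu_{j_*}$ to $\hat\mu$.} Let $\hat\lambda$ be the empirical law of the $U_i$. Let $\lambda$ spread the mass $n_I/n$ uniformly over each $I\in\mathcal I_{j_*}$. The images of $\lambda$ and $\hat\lambda$ under $Q$ are $\mu_{j_*}$ and $\hat\mu$. Couple $\lambda$ and $\hat\lambda$ by matching as much mass as possible within the intervals of level $q$, then within those of level $q-1$, and so on. All mass is matched by level $j_*$.

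The mass first matched in $I\in\mathcal I_q$ is at most $n_I/n$. For $j_*\le j<q$, the mass first matched in $I\in\mathcal I_j$ is at most $\sum_\pm|\hat\lambda(I^\pm)-\lambda(I^\pm)|$. Given the counts of level $j_*$, $n_{I^\pm}$ is binomial with mean $n\lambda(I^\pm)$, so this mass has expectation $\lesssim(2^{-j}/n)^{1/2}$. Lemma~\ref{l:param} yields
\[
k\,EW_p(\mu_{j_*},\hat\mu)^p\lesssim k\sum_{j=j_*}^q\theta_j2^{-jp/d}
=k\,n^{-p/d}\sum_{j=j_*}^q(2^j/n)^{1/2-p/d}\asymp\rho_p(k)^pn^{-p/d}.
\]
Lemma~\ref{l:couple}(i) and \eqref{e:means} complete the proof.
\end{proof}

Lemma~\ref{l:reduce} and Theorems~\ref{t:sumfinite} and~\ref{t:sumtype} give the upper bounds in Theorems~\ref{t:finite} and~\ref{t:infinite}.

\section{Lower Bound Scenarios}\label{s:lower}

In every scenario the policy always takes one action $a_0$, and the process starts at $x_0=(s_0,a_0)$. Only $\kappa_{x_0}$ varies. It is indexed by a vector of signs $\sigma=(\sigma_v)$, and $\eta_\sigma$ denotes the law of the return. We use the following form of Assouad's lemma \cite{assouad}.

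\begin{lemma}\label{l:assouad}
Suppose that flipping any one sign changes the law of the data by at most $1/2$ in relative entropy. Let the weights $a_v\ge0$ sum to one, and put $h(\sigma,\sigma')=\sum_va_v1\{\sigma_v\ne\sigma'_v\}$. If $h(\sigma,\sigma')\ge1/8$ implies $W_1(\eta_\sigma,\eta_{\sigma'})\ge\epsilon$, then every estimator has risk at least $\epsilon/16$ for some $\sigma$.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly, and let $\eta_{\hat\sigma}$ be a member of the family nearest to the estimate. By Pinsker's inequality, $P(\hat\sigma_v\ne\sigma_v)\ge1/4$ for every $v$. Since $h\le1$, it follows that $h(\sigma,\hat\sigma)\ge1/8$ with probability at least $1/8$. On this event the estimate is at distance at least $\epsilon/2$ from $\eta_\sigma$.
\end{proof}

Three of the scenarios use random words. Let $V_j=\{-1,1\}^j$, and write $\ell|j$ for the prefix of length $j$ of a word $\ell\in V_q$. Choose levels $\mathcal L\subset\{1,\dots,q\}$ and biases $b_j\in(0,1/10]$ with $\sum_{j\in\mathcal L}b_j\le0.35$. There is one sign $\sigma_v$ for each $v\in V_{j-1}$, $j\in\mathcal L$. Under the law $\nu_\sigma$, the letter $\ell_j$ following the prefix $v$ has mean $b_j\sigma_v$ if $j\in\mathcal L$, and mean zero otherwise. Every prefix of length $j$ then has probability between $2^{-j-1}$ and $2^{1-j}$. This has two consequences.

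First, if $\sigma$ and $\sigma'$ differ at a single $v\in V_{j-1}$, then
\begin{equation}\label{e:KL}
\mathrm{KL}(\nu_\sigma\|\nu_{\sigma'})=\nu_\sigma(v)\,b_j\log\frac{1+b_j}{1-b_j}\le12\cdot2^{-j}b_j^2 .
\end{equation}
Second, for any $\sigma,\sigma'$ and $j\in\mathcal L$, let $h_j$ be the fraction of $v\in V_{j-1}$ with $\sigma_v\ne\sigma'_v$. Put
\[
g_j(\ell)=\tfrac12\big(1+\sigma_v\ell_j1\{\sigma_v\ne\sigma'_v\}\big),\qquad v=\ell|(j-1).
\]
This function takes values in $[0,1]$, depends only on $\ell|j$, and satisfies
\begin{equation}\label{e:gap}
\int g_j\,d\nu_\sigma-\int g_j\,d\nu_{\sigma'}\ge b_jh_j/2 .
\end{equation}

\subsection{Scenario 1: an unknown exit probability}

We show that $\risk\gtrsim H^{3/2}n^{-1/2}$, using the standard example for the mean \cite{azar}. The pair $x_0$ pays a fixed unit vector $r$. With probability $(1+\sigma\tau)/(2H)$, where $\sigma=\pm1$ and $\tau=(H/n)^{1/2}/10$, the process moves to an absorbing state with zero reward. Otherwise it stays at $s_0$.

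Bounding relative entropy by $\chi^2$ shows that the two data laws have relative entropy at most $4n\tau^2/H\le1/2$. The mean return is $Hr/(1+\gamma(1+\sigma\tau)/2)$. The two means differ by $\gtrsim H\tau$, and $W_1$ dominates the distance between means. Lemma~\ref{l:assouad} gives the claim.

\subsection{Scenario 2: a rarely observed reward}

We show that $\risk\gtrsim(H/n)^{1/d}$ when $\dim\B>d$. Identify a subspace of $\B$ with $\mathbb{R}\times\mathbb{R}^d$. For small $c_0>0$, the map $J(\xi)=c_0\min(2\xi_1,1)\,(1,\xi)$ on $[0,1]^d$ is $1$-Lipschitz and has values in the unit ball. Its image $K$ contains $0$.

Take $q=\lceil\log_2(n/H)\rceil+1$, $\mathcal L=\{q\}$ and $b_q=1/10$. Choose points $\xi^\ell\in[1/2,1]^d$, $\ell\in V_q$, at mutual distances $\gtrsim2^{-q/d}$. With probability $1/H$, the pair $x_0$ pays $c_0(1,\xi^\ell)$ with $\ell\sim\nu_\sigma$, and the process moves to an absorbing state with zero reward. Otherwise it pays zero and stays at $s_0$. By \eqref{e:KL}, flipping one sign costs relative entropy at most $0.12\,(n/H)2^{-q}\le1/2$.

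The return is $Z=c_0A(1,\xi^\ell)$, where the discount $A$ at the exit time is independent of $\ell$ and $EA=1/(1+\gamma)\ge1/2$. Under any coupling of two such returns,
\[
Ag_q(\ell)-A'g_q(\ell')\le|A-A'|+A\,1\{\ell\ne\ell'\}\lesssim2^{q/d}\|Z-Z'\|,
\]
because $A|\xi^\ell-\xi^{\ell'}|_\infty\le|A\xi^\ell-A'\xi^{\ell'}|_\infty+|A-A'|$. If $h_q\ge1/8$, the left side has expectation at least $1/320$ by \eqref{e:gap}. Lemma~\ref{l:assouad} with equal weights gives the claim. Together with Scenario 1, this completes the proof of Theorem~\ref{t:finite}.

\subsection{Scenario 3: rewards in many directions}

From now on $\dim\B=\infty$ and $p=p_\B$. We need the following theorem of Maurey and Pisier \cite{mp}.

\begin{theorem}[Maurey--Pisier]\label{t:mp}
If $\dim\B=\infty$, then $\ell_{p_\B}$ is finitely representable in $\B$. In particular, for every $N$ there are $e_1,\dots,e_N\in\B$ with $\frac12\|a\|_{p_\B}\le\|\sum_ia_ie_i\|\le\|a\|_{p_\B}$ for all $a\in\mathbb{R}^N$.
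\end{theorem}

Put $q=\lfloor\log_2n\rfloor$, $\theta_j=(2^j/n)^{1/2}$, $b_j=\theta_j/10$ and $\delta_j=2^{-j/d}$. Then $\sum_{j\le q}b_j\le0.35$. Take vectors $e_v$ from Theorem~\ref{t:mp}, one for each word $v$ of length at most $q$. For a set of levels $\mathcal M\supset\mathcal L$, define
\begin{equation}\label{e:reward}
R(\ell)=c_0\sum_{j\in\mathcal M}\delta_j\,e_{\ell|j},
\end{equation}
where $c_0>0$ depends only on $d$ and satisfies $2c_0\sum_{j\ge1}\delta_j\le1$. Words with a common prefix of length $j$ have rewards within $\delta_j$ of each other. Hence $K=R(V_q)$ satisfies Assumption~\ref{a:dim}.

The process now stays at $s_0$ forever and pays $R(X_t)$, where the words $X_t$ are i.i.d.\ from $\nu_\sigma$. By \eqref{e:KL}, flipping one sign costs relative entropy at most $0.12$ for the $n$ observations. Put $z_v=\sum_t\gamma^t1\{X_t|j=v\}$ for $v\in V_j$. The return is
\[
Z=c_0\sum_{j\in\mathcal M}\delta_j\sum_{v\in V_j}z_ve_v .
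\]
By disintegration, any coupling of $\eta_\sigma$ and $\eta_{\sigma'}$ comes from a coupling of two word sequences $X$ and $X'$. For such a coupling,
\begin{equation}\label{e:Y}
\|Z-Z'\|\ge\frac{c_0}2Y,\qquad\text{where}\quad Y^p=\sum_{j\in\mathcal M}\delta_j^p\Delta_j^p,\quad\Delta_j^p=\sum_{v\in V_j}|z_v-z'_v|^p .
\end{equation}

In this scenario we take $\mathcal M=\mathcal L=\{q\}$ and $m=\lceil7H\rceil$. The words other than $X_0,\dots,X_{m-1}$ have total $z$-weight at most $\gamma^mH\le H/1000$. H\"older's inequality gives
\[
\sum_{\ell\in V_q}g_q(\ell)(z_\ell-z'_\ell)\le m^{1-1/p}\Delta_q+H/1000 .
\]
If $h_q\ge1/8$, the left side has expectation at least $H\theta_q/160\ge H/230$ by \eqref{e:gap}. Hence $E\Delta_q\gtrsim H^{1/p}$. By \eqref{e:Y} and Lemma~\ref{l:assouad},
\[
\risk\gtrsim H^{1/p}n^{-1/d}.
\]
Together with Scenario 1, this proves the lower bound of Theorem~\ref{t:infinite} when $d>2p$. It also proves it for every $d$ when $H$ is at most a fixed constant $H_0$.

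\subsection{Scenario 4: rewards with a label}

It remains to treat $d\le2p$ and $H>H_0$, so that $d\le4$. Here $\rho_p(H)\le H^{2/d}\log2H$. If $n<H^{15/4}$, then
\[
\rho_p(H)\,n^{1/2-1/d}\le H^{15/8-7/(4d)}\log2H\le H^{23/16}\log2H\lesssim H^{3/2},
\]
and Scenario 1 already suffices. We therefore assume $n\ge H^{15/4}$.

We will use biases as small as $H^{-1/2}$. A transport plan could imitate such a bias cheaply by paying the favored words slightly earlier. To prevent this, we add to each reward a much larger component that depends on a short prefix of the word. We call this prefix the \emph{label}. Moving a word in time then moves its label as well.

Put $C_0=10^5$. Let $j_1$ be the least integer with $\theta_{j_1}\ge C_0H^{-1/2}$, and let $j_0=\lceil\frac32\log_2H\rceil$. For large $H_0$ we have $j_0<j_1\le q$. In \eqref{e:reward}, take
\[
\mathcal L=\begin{cases}\{j_1\},&d<2p,\\ \{j_1,\dots,q\},&d=2p,\end{cases}\qquad\mathcal M=\mathcal L\cup\{j_0\}.
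\]
The label of $\ell$ is $\ell|j_0$, which is uniform on $V_{j_0}$. Put $\omega=\sum_{j\in\mathcal L}\delta_j^p\theta_j$ and $\beta=\sum_{j\in\mathcal L}\delta_j^p$. Then
\begin{equation}\label{e:omega}
(H\omega)^{1/p}\asymp\rho_p(H)n^{-1/d},\qquad\beta\sqrt H\le H\omega/C_0 .
\end{equation}
For $d<2p$, the first relation follows from $2^{j_1}\asymp n/H$. For $d=2p$, it holds because $\omega$ has order $\log H$ terms, each equal to $n^{-1/2}$.

Call a time $t$ \emph{fresh} for $X$ if the label of $X_t$ has not occurred earlier in $X$. Let $\Xi$ be the sum of $\gamma^t$ over the times that are not fresh, and define $\Xi'$ from $X'$. Then
\begin{equation}\label{e:Xi}
E\Xi=E\Xi'\le2^{-j_0}\sum_tt\gamma^t\le\sqrt H .
\end{equation}
With $f(y)=(y-1/4)_+$, define
\[
G_j=\sum_tf(\gamma^t)\big(g_j(X_t)-g_j(X'_t)\big),\qquad j\in\mathcal L.
\]

\begin{lemma}\label{l:label}
For all word sequences $X,X'$ and all $j\in\mathcal L$,
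\[
G_j\le64\Delta_j^p+(2H)^{1-1/p}\Delta_{j_0}+2\Xi+9\Xi'.
\]
\end{lemma}

\begin{proof}
The times that are not fresh for $X$ contribute at most $\Xi$ to $\sum_tf(\gamma^t)g_j(X_t)$. All other nonzero terms of this sum come from the set $F$ of fresh times with $\gamma^t>1/4$. We have $|F|\le2H$, and the times in $F$ have distinct labels. Call $t\in F$ \emph{matched} if $X'_{t'}|j=X_t|j$ for some time $t'$ that is fresh for $X'$. Distinct matched times have distinct partners.

A matched pair has the same value of $g_j$, so it contributes at most $|\gamma^t-\gamma^{t'}|$ to $G_j$. If $u$ is its label, then $z_u-\gamma^t$ and $z'_u-\gamma^{t'}$ consist only of weights of times that are not fresh. By H\"older's inequality, all matched pairs together contribute at most $(2H)^{1-1/p}\Delta_{j_0}+\Xi+\Xi'$.

An unmatched $t\in F$ contributes at most $1$. For $v=X_t|j$ we have $z_v>1/4$, while $z'_v$ consists only of weights of times that are not fresh for $X'$. Thus at most $8\Xi'$ unmatched times have $z'_v\ge1/8$. The others have $|z_v-z'_v|>1/8$, so there are at most $8^p\Delta_j^p\le64\Delta_j^p$ of them. All remaining terms of $G_j$ are nonpositive.
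\end{proof}

We apply Lemma~\ref{l:assouad} with the weights $a_v=2^{1-j}\delta_j^p\theta_j/\omega$ for $v\in V_{j-1}$, $j\in\mathcal L$. Suppose $h(\sigma,\sigma')\ge1/8$. Fix any coupling of $X$ and $X'$, and put $G=\sum_{j\in\mathcal L}\delta_j^pG_j$.

Since $\gamma^t\ge1/2$ for $t\le H/2$, we have $\sum_tf(\gamma^t)\ge H/8$. By \eqref{e:gap}, $EG\ge H\omega/1280$. Moreover, $G$ is the difference of two sums, each of which has independent terms and variance at most $\beta^2H$. So $E|G-EG|\le2\beta\sqrt H$, whatever the coupling. Summing Lemma~\ref{l:label} over $j$ with weights $\delta_j^p$ gives
\[
\frac{H\omega}{1280}\le64Y^p+\beta(2H)^{1-1/p}\frac Y{\delta_{j_0}}+\mathcal E,\qquad\mathcal E=|G-EG|+\beta(2\Xi+9\Xi').
\]
By \eqref{e:omega} and \eqref{e:Xi}, $E\mathcal E\le13\beta\sqrt H\le13H\omega/C_0$. Markov's inequality shows that $\mathcal E\le H\omega/2560$ with probability at least $1/2$. On this event, using $\omega/\beta\ge H^{-1/2}$,
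\[
Y\gtrsim\min\big\{(H\omega)^{1/p},\ \delta_{j_0}H^{1/p-1/2}\big\}.
\]
The second entry is at least a constant times the first. Indeed, $n\ge H^{15/4}$, $d\le4$ and $p\le2$ imply
\[
\frac{\delta_{j_0}H^{1/p-1/2}}{\rho_p(H)n^{-1/d}}\gtrsim\frac{(nH^{-5/2})^{1/d}H^{1/(2p)-1/2}}{\log2H}\ge\frac{H^{1/16}}{\log2H}\gtrsim1 .
\]
By \eqref{e:Y} and \eqref{e:omega}, $W_1(\eta_\sigma,\eta_{\sigma'})\gtrsim\rho_p(H)n^{-1/d}$. Lemma~\ref{l:assouad} and Scenario 1 complete the proof of Theorem~\ref{t:infinite}. \qed

\begin{remark}\label{r:lip}
Apart from the logarithm at $d=2p$, all lower bounds remain valid if $K$ is required to be a $1$-Lipschitz image of $[0,1]^d$. This is clear in Scenarios 1 and 2. In Scenario 3, and in Scenario 4 with $d<2p$, the set $\mathcal M$ has at most two levels. Using a grid of separated subcubes with a finer grid inside each, place the words at points $\xi^\ell\in[0,1]^d$ so that $\ell|j\ne\ell'|j$ implies $|\xi^\ell-\xi^{\ell'}|_\infty\ge c\delta_j$ for $j\in\mathcal M$. Here $c>0$ depends only on $d$. With $E_v=\{\xi^\ell:\ell|j=v\}$, put
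\[
J(\xi)=c_0\sum_{j\in\mathcal M}\sum_{v\in V_j}\Big(\delta_j-\frac2c\,\mathrm{dist}(\xi,E_v)\Big)_+e_v .
\]
At each point, at most one term per level is nonzero. Hence $J$ is $1$-Lipschitz once $c_0\le c/8$. It maps into the unit ball, and $J(\xi^\ell)=R(\ell)$.
\end{remark}

\section{Discussion}

The contraction theorem of \cite{lk} treats all separable Banach spaces alike, but the statistical problem does not. The dimension of the reward set fixes the rate in the sample size, and the surrounding space fixes how that error grows with the horizon. The factor $H$ cannot be improved in $C[0,1]$, and it can be improved by a power of $H$ in every space of nontrivial type. The exponent is at most $1/3$ in finite dimensions and at least $1/2$ in infinite dimensions. A low-dimensional Lipschitz description of the reward therefore does not make a Banach-valued problem as easy as a Euclidean one.

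These results have limits. They are worst-case statements in which the hardest reward set may depend on $n$ and $H$, and we have not optimized the constants or their dependence on $|\mathbb{S}|$ and $|\mathbb{A}|$. When the type $p_\B$ is not attained, a factor $H^{o(1)}$ separates the bounds. When $\dim\B\le d$, the upper bound of Theorem~\ref{t:finite} still holds, but we do not claim that it is sharp. Finally, we have analyzed the exact empirical fixed point, so the numerical error of any implementation must be added to these bounds.

\begin{thebibliography}{99}
\bibitem{bdm} M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem{md3qn} P. Zhang, X. Chen, L. Zhao, W. Xiong, T. Qin and T.-Y. Liu. Distributional reinforcement learning for multi-dimensional reward functions. \emph{NeurIPS}, 2021.
\bibitem{lk} D. N. Lee and M. R. Kosorok. Off-policy reinforcement learning with high dimensional reward. arXiv:2408.07660, 2024.
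\bibitem{dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{zhang} L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
\bibitem{rowland} M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. \emph{NeurIPS}, 2024.
\bibitem{peng} Y. Peng, L. Zhang and Z. Zhang. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.
\bibitem{azar} M. Gheshlaghi Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{cheng} Z. Cheng and Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.
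\bibitem{wu} R. Wu, M. Uehara and W. Sun. Distributional offline policy evaluation with predictive error guarantees. \emph{ICML}, 2023.
\bibitem{wiltzer} H. Wiltzer, J. Farebrother, A. Gretton and M. Rowland. Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328, 2024.
\bibitem{kedrl} M. Mohammadi, Q. Zheng and R. Zhu. Vector-valued distributional reinforcement learning policy evaluation: a Hilbert space embedding approach. arXiv:2601.18952, 2026.
\bibitem{debes} B. Debes and T. Tuytelaars. Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222, 2026.
\bibitem{bf} P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1981.
\bibitem{fg} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
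\bibitem{wb} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{kmt} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975.
\bibitem{akt} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\bibitem{zaitsev} A. Yu. Zaitsev. Estimates of the L\'evy--Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. \emph{Theory Probab. Appl.} 31, 1987.
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1983.
\bibitem{mp} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 1976.
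\end{thebibliography}

\end{document}
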